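# Fair Continuous Resource Allocation with Spillovers: Bounded Regret up to Four Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that divides a budget between two groups can learn to satisfy *equality of impact* with constant cumulative fairness regret, provided each group is affected only by its own share. We ask whether this guarantee survives *spillovers*, where each group's impact is an unknown, concave, non-decreasing function of the whole allocation. We show that it survives exactly when there are at most four groups. For $n\ge5$ groups, the minimax fairness regret over $T$ noise-free rounds is $\Theta(T^{(n-4)/(n-2)})$, and we determine its dependence on the fairness tolerance. The threshold drops to three groups without diminishing returns, and to two groups when the objective also includes welfare. All rates are tight up to constant factors. The main tool is an algorithm that minimizes a difference of two unknown convex functions from their values alone. In dimension $m\ge2$, the $(m/2)$-th powers of its losses have a bounded expected sum, with no smoothness assumption.

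## 1 Introduction

Resources given to one community often benefit others. Water released to one district recharges an aquifer that its neighbors share, and a vaccination campaign protects people outside the region where it takes place. When fairness is judged by outcomes, these indirect effects help determine which allocations are fair.

Metevier et al. [2025] formalize outcome-based fairness as *Equality of Impact (EoI)*, generalizing a criterion of Elzayn et al. [2019]. For two groups with unknown, diminishing returns, they prove that the total violation of EoI during learning is bounded independently of the horizon. Their proof uses the absence of spillovers: moving resources between the groups changes the difference in impact monotonically, so the fair allocations that use the whole budget form an interval. They identify the absence of spillovers as a limitation of their model.

With spillovers, the monotonicity and the interval structure both fail, already for two groups. We ask when bounded fairness regret is nevertheless possible. The answer depends sharply on the number of groups $n$:

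| Setting (with spillovers, strict EoI) | Regret is bounded for | Minimax regret otherwise |
|---|---|---|
| Fairness | $n\le4$ | $\Theta(T^{(n-4)/(n-2)})$ |
| Fairness, without diminishing returns | $n\le3$ | $\Theta(T^{(n-3)/(n-2)})$ |
| Welfare minus a fairness penalty | $n=2$ | $\Theta(T^{(n-2)/n})$ |

**Contributions** First, we identify two properties that replace the interval structure (Section 3). Second, we use them to design an algorithm that needs neither the horizon nor the tolerance (Section 4). Its analysis rests on a packing lemma that treats losses of all sizes at once, which is what gives bounded rather than logarithmic regret for four groups. Third, we prove matching lower bounds against randomized agents (Section 5) and extend the analysis to welfare (Section 6).

## 2 Problem formulation

There are $n\ge2$ groups, and the budget is normalized to one. Let

$$\mathcal A=\Big\{a\in\mathbb R^n_{\ge0}:\sum_i a_i\le1\Big\},\qquad \mathcal Q=\Big\{a\in\mathcal A:\sum_i a_i=1\Big\}.$$

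Group $i$ has an unknown impact function $h_i:\mathcal A\to\mathbb R_{\ge0}$. At round $t$, a possibly randomized agent plays an allocation $a^t$ and observes $h_1(a^t),\dots,h_n(a^t)$ exactly. We write $|\cdot|$ for the Euclidean norm. Constants in asymptotic notation may depend on $n$.

**Assumption 1 (Diminishing returns).** Each $h_i$ is concave, non-decreasing in every coordinate, and 1-Lipschitz, with $h_i(0)=0$.

Any known Lipschitz bound can be scaled to one. A further condition is needed for a fair allocation to exist in $\mathcal Q$, since otherwise one group could be better off however the budget is divided. Let $\bar h=\frac1n\sum_jh_j$.

**Assumption 2 (Unfunded groups are not above average).** If $a\in\mathcal Q$ and $a_i=0$, then $h_i(a)\le\bar h(a)$.

This holds automatically without spillovers. An *instance* is a tuple $h=(h_1,\dots,h_n)$ that satisfies both assumptions.

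**Example: shared aquifer** Suppose district $i$ has need $d_i$ and receives a fraction $w_{ij}\ge0$ of the water sent to district $j$. Up to scaling, $h_i(a)=\log(1+\sum_jw_{ij}a_j/d_i)$ satisfies Assumption 1. Assumption 2 says that seepage alone never lifts a district above the average.

### 2.1 Allocative fairness

For a tolerance $G\ge0$, define the *impact gap* and the *instantaneous fairness regret* by

$$D(a)=\max_ih_i(a)-\min_ih_i(a),\qquad g(a)=\max\{0,D(a)-G\}.$$

An allocation satisfies EoI if $g(a)=0$. Strict EoI is the case $G=0$.

### 2.2 Optimization objective

Allocating nothing is trivially fair. Until Section 6 we therefore require $a^t\in\mathcal Q$, a restriction that the algorithm of Metevier et al. also obeys. The minimax fairness regret is

$$\mathcal R_n(T,G)=\inf_{\text{agents}}\ \sup_{\text{instances}}\ \mathbf E\sum_{t=1}^Tg(a^t).$$

## 3 Characterizing fair allocations

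This section gives two properties that survive spillovers. Proofs are in Appendix A.

Let $d=n-1$. We identify $\mathcal Q$ with $S=\{y\in\mathbb R^d_{\ge0}:\sum_iy_i\le1\}$ through $a=(y,1-\sum_iy_i)$. The first property is that the gap is a difference of convex functions, both of which the agent observes.

**Lemma 1.** *The functions $\phi=-\sum_ih_i$ and $\psi=D+\phi$ are convex and $n$-Lipschitz on $\mathcal A$. As functions on $S$, they are $n^{3/2}$-Lipschitz.*

The second property is topological. Define $H=(h_i-\bar h)_{i\le d}:S\to\mathbb R^d$, whose zeros are exactly the points with $D=0$. A *convex body* is a compact convex set with non-empty interior. If $H$ has no zero on the boundary of a convex body $K\subseteq S$, let $\deg(H,K)$ be its Brouwer degree at $0$ on the interior of $K$.

An instance is *consistent* if it agrees with all observations so far. Adapting the potential fair set of Metevier et al., we call a set *cleared* if no consistent instance has $D=0$ at any of its points.

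**Lemma 2.**

1. *Every instance has a point of $S$ with $D=0$. If there is none on $\partial S$, then $\deg(H,S)=1$.*
2. *If the boundary of a convex body $K\subseteq S$ is cleared, then $\deg(H,K)$ is the same for all consistent instances.*

The agent can thus decide which half of a region contains a fair allocation by exploring only the slice between the halves. A slice has dimension $n-2$.

## 4 Strategies for deterministic settings

We first describe how to explore one slice, and then combine the slices. Proofs are in Appendices B and C.

In Sections 4.1 and 4.2, $P\subset\mathbb R^m$ is any convex body of diameter at most $s$, with $m\ge1$. The functions $\phi,\psi:P\to\mathbb R$ are any convex $L$-Lipschitz functions, and $F=\psi-\phi$. Playing $x$ reveals $\phi(x)$ and $\psi(x)$.

### 4.1 Estimating tangent planes

In one dimension, secant lines bound a convex function. In higher dimensions we use approximate tangent planes, found by random finite differences as in Lee et al. [2018].

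**Lemma 3.** *For $x\in P$ and $\eta\in(0,1]$, there is a procedure `Probe`$(x,\eta)$ that plays at most $4m+2$ points in expectation, all within distance $\eta s/8$ of $x$. It returns an affine function $\ell$ with*

$$|\nabla\ell|\le2L,\qquad \psi(x)-\ell(x)\le\eta Ls,\qquad \ell\le\psi\text{ on }P.$$

*The last inequality holds for every convex function that agrees with $\psi$ at the played points.*

### 4.2 Exploring a slice

> **Algorithm 1: `Explore`**
>
> **Input:** $P$, $L$, $s$
>
> 1. Choose any $x_1\in P$, and set $b_1=-\infty$.
> 2. For $k=1,2,\dots$:
>    - Play $x_k$, and set $\ell_k=$ `Probe`$(x_k,2^{-k})$.
>    - Minimize
>    $$\max_{j\le k}\ell_j(x)-\min_{j\le k}\big[\phi(x_j)+\langle v,x-x_j\rangle\big]\tag{1}$$
>    over $x\in P$ and $|v|\le L$. Let $(x_{k+1},v_{k+1})$ be a minimizer and $b_{k+1}$ the minimum.

**Lemma 4.** *For all $k$, $b_k\le\min_PF$. The same holds for every pair of convex $L$-Lipschitz functions that agrees with the observations.*

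**Theorem 1.** *Let $p=\max\{1,m/2\}$, and let $c$ be any number such that $0\le F-c\le2Ls$ on $P$. Then*

$$\mathbf E\sum(F(x)-c)^p\le C_m(Ls)^p,$$

*where the sum is over all plays $x$, including probes, in the iterations $k$ with $b_k\le c$.*

A bound of $O(\varepsilon^{-m/2})$ on the number of plays with loss of order $\varepsilon$ would allow each dyadic scale to contribute a constant. For $m=2$, that would give only logarithmic regret. Theorem 1 bounds the contribution of all scales together.

### 4.3 Algorithm

Take $\phi,\psi$ from Lemma 1 and $L=n^{3/2}$, so that $F=D$. The procedure `Clear`$(P,s)$ runs Algorithm 1 in the affine hull of $P$ and stops as soon as some $b_k$ is positive. By Lemma 4, $P$ is then cleared. If $P$ is a single point, as happens when $n=2$, `Clear` plays it once if $D>0$ there and forever otherwise.

Let $s_j=\sqrt d\,2^{-\lfloor j/d\rfloor}$.

> **Algorithm 2: `Equalize`**
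>
> 1. Run `Clear`$(P,s_0)$ on each facet $P$ of $S$. Set $K_0=S$.
> 2. For $j=0,1,\dots$:
>    - Let $i=1+(j\bmod d)$. Cut $K_j$ in two by the hyperplane on which $y_i$ equals the midpoint of its range over $K_j$. Let $P_j$ be the common face of the two parts.
>    - Run `Clear`$(P_j,s_j)$.
>    - Let $K_{j+1}$ be a part with $\deg(H,K_{j+1})\ne0$.

By Lemma 2, the observations determine the degrees in the last step. A call to `Clear` may never stop, in which case the agent remains on that slice. The analysis covers this possibility.

## 5 Regret analysis

**Theorem 2.** *Given Assumptions 1 and 2, Algorithm 2 satisfies*

$$\mathbf E\sum_{t=1}^\infty D(a^t)^p\le C_n,\qquad p=\max\Big\{1,\frac{n-2}2\Big\}.$$

*Proof.* See Appendix D. ∎

Our main result is that this one algorithm is minimax optimal.

**Theorem 3.** *For $n\le4$, $\mathcal R_n(T,G)=O(1)$ uniformly in $T$ and $G\ge0$. For each $n\ge5$ there are $T_n,G_n>0$ such that, for $T\ge T_n$ and $0\le G\le G_n$,*

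$$\mathcal R_n(T,G)=\Theta\Big(\min\big\{T^{\frac{n-4}{n-2}},\ G^{-\frac{n-4}2}\big\}\Big),$$

*where the second term is infinite when $G=0$.*

*Proof.* See Appendices D and E. ∎

The lower bound holds even if an unfunded group always has zero impact. It also holds if the marginal effect of one group's share on any other group is at most an arbitrarily small positive constant. Only the leading constant changes.

The polynomial growth is caused by the spillovers. Without them, one can bisect on the common impact level and, for each level, on each group's share. This reaches gap $O(1/T)$ in $O(\log^2T)$ rounds.

The next result measures what diminishing returns contribute.

**Theorem 4.** *Suppose concavity is removed from Assumption 1, and let $G=0$. The minimax fairness regret is then $O(1)$ for $n\le3$ and $\Theta(T^{(n-3)/(n-2)})$ for $n\ge4$.*

*Proof.* See Appendix F. ∎

For four groups, diminishing returns therefore reduce the regret from $\Theta(\sqrt T)$ to a constant.

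## 6 Strategies for maximizing welfare

Now let each group also have an observed reward function $r_i$ with the properties in Assumption 1, and let $u=\sum_ir_i$ be the welfare. The agent may play anywhere in $\mathcal A$. For a fixed penalty $\mu>0$, define

$$J=u-\mu g,\qquad J^\star=\max_{\mathcal A}J.$$

Constants in this section may also depend on $\mu$.

**Theorem 5.** *For $n\ge2$ and $G\ge0$, there is an agent with*

$$\mathbf E\sum_{t=1}^T\big(J^\star-J(a^t)\big)=O\big(T^{(n-2)/n}\big).$$

*For $n\ge3$ and $G=0$, every agent incurs $\Omega(T^{(n-2)/n})$ on some instance. On that instance $J^\star=\max_{\mathcal A}u$, and every welfare-maximizing fair allocation leaves part of the budget unspent.*

*Proof.* See Appendix F. ∎

Let $u^\star$ be the largest welfare of a fair allocation. The lower bound shows that, with three or more groups, no agent can guarantee both bounded fairness regret and bounded welfare regret against $u^\star$. It also shows that spillovers invalidate the reduction to full-budget allocations in Theorem 2 of Metevier et al.

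The upper bound controls the two regrets separately whenever the penalty is exact. Specifically, suppose $u\le u^\star+\mu_0g$ on $\mathcal A$ for some $\mu_0\ge0$, and take $\mu=\mu_0+1$. Then $J^\star=u^\star$ and $J^\star-J\ge\max\{g,u^\star-u\}$.

## 7 Additional related work

The closest result is Theorem 3 of Metevier et al. [2025], which treats two groups without spillovers. Their algorithm is deterministic and does not need to know a Lipschitz bound. Fairness under network effects has been studied in policy learning [Kim et al., 2026] and influence maximization [Du et al., 2026], with different feedback and objectives.

Bisection guided by the degree is classical [Kearfott, 1979]. The query complexity of Brouwer fixed points was studied by Hirsch et al. [1989], Chen and Deng [2008], and Chen and Teng [2007]. Our lower bound in Theorem 3 is a reduction to the last of these. That literature counts queries, whereas we charge each query its residual.

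Algorithm 1 builds on cutting planes [Kelley, 1960]. Pirani and Ulus [2023] apply polyhedral approximation to differences of convex functions. Pirani [2026] bounds the number of outer iterations by $O(\varepsilon^{-m/2})$, where $m$ is an effective dimension, when subproblems involving the second function are solved globally. In Theorem 1 both functions are unknown, every evaluation is charged, and the bound is summed over all accuracies.

Packing the vectors "point plus normal" is a standard idea in convex approximation [Dudley, 1974, Kamenev, 1992]. Smoothing by a difference of Moreau envelopes goes back to Ellaia and Hiriart-Urruty; see Sun and Sun [2021]. Lemma 5 combines these ideas with Glaeser's inequality [1963]. Its new step is to select slopes that separate points with similar losses and points with different losses simultaneously. The simpler exclusion argument in Theorem 4 comes from Lipschitz optimization [Piyavskii, 1972, Bachoc et al., 2021].

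## 8 Limitations and future work

Our results concern exact feedback and a fixed number of groups. The constants grow rapidly with $n$, and we make no claim of computational efficiency. The upper bounds for concave impacts use randomization, and we do not know whether this is necessary. In the hard instances, a group's own marginal effect eventually falls to the size of the spillovers, so assumptions that exclude such saturation may allow better rates. Finally, Theorem 5 concerns a penalized objective. We do not prove separate upper bounds on welfare and fairness regret without an exact penalty.

## 9 Conclusion

Bounded fairness regret under equality of impact does not require groups to be independent. With diminishing returns, it is attainable under spillovers for up to four groups. From five groups onward, finding a fair allocation contains a fixed-point problem hard enough to force polynomial regret.

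## A Proofs for Section 3

**Proof of Lemma 1.** We have

$$\psi=\max_{i,j}\Big(-h_j-\sum_{k\ne i}h_k\Big).$$

Each term of this maximum, like $\phi$, is a sum of $n$ convex 1-Lipschitz functions. The map $y\mapsto(y,1-\sum_iy_i)$ is affine and $\sqrt n$-Lipschitz. ∎

We use the following properties of the degree [Deimling, 1985, Chapter 1]:

- It equals one for $y\mapsto y-y^0$ when $y^0$ is an interior point.
- It is invariant under homotopies with no zero on the boundary.
- It is additive when the body is cut along a slice containing no zero.
- If it is non-zero, the body contains a zero.

**Proof of Lemma 2.**

[C1] Suppose $H$ has no zero on $\partial S$. Let $y^0=(1/n,\dots,1/n)$ and $H^\tau(y)=(1-\tau)H(y)+\tau(y-y^0)$. Fix $\tau\in(0,1]$.

On the face $a_i=0$ with $i\le d$, Assumption 2 gives $H_i^\tau\le-\tau/n<0$. On the face $a_n=0$, it gives

$$\sum_{i\le d}H^\tau_i=(1-\tau)(\bar h-h_n)+\tau/n>0.$$

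The homotopy therefore has no zero on $\partial S$. Hence $\deg(H,S)=1$, and $H$ has a zero.

[C2] Assumptions 1 and 2, and agreement with the observations, are preserved by convex combinations. The segment between two consistent instances thus consists of consistent instances, none of which has a zero on $\partial K$. Since $H$ is linear in $h$, homotopy invariance gives the claim. ∎

## B A packing lemma for differences of convex functions

A convex $L$-Lipschitz function $\phi$ on $P$ has a subgradient of norm at most $L$ at every point of $P$. Indeed, $x\mapsto\min_{y\in P}\{\phi(y)+L|x-y|\}$ is a convex $L$-Lipschitz extension to $\mathbb R^m$.

**Lemma 5.** *Let $P\subset\mathbb R^m$ be a convex body of diameter at most one. Let $\phi,\psi$ be convex and 1-Lipschitz on $P$, with $0\le\Delta:=\psi-\phi\le2$. Let $\beta\in(0,1]$. Consider countably many points $x_k\in P$, and write $\Delta_k=\Delta(x_k)$. Suppose there are affine functions $\lambda_k\le\psi$ on $P$, with $|\nabla\lambda_k|\le2$, such that*

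1. *$(\psi-\lambda_k)(x_k)\le\beta\Delta_k/100$ for all $k$;*
2. *$(\psi-\lambda_k)(x_j)+(\psi-\lambda_j)(x_k)\ge\beta\min\{\Delta_j,\Delta_k\}$ for all $j\ne k$.*

*Then $\sum_k\Delta_k^{m/2}\le(160/\beta)^m$.*

*Proof.* We construct disjoint balls with radii proportional to $\sqrt{\Delta_k}$. Discard the indices with $\Delta_k=0$, and put $\alpha=\beta/100$.

[H1] **Interpolate between the two functions.** For $\theta\in[0,1]$, the function $f_\theta=(1-\theta)\phi+\theta\psi=\phi+\theta\Delta$ is convex. Choose a subgradient $w_k$ of $\phi$ at $x_k$ with $|w_k|\le1$, and define

$$q_k(\theta)=(1-\theta)w_k+\theta\nabla\lambda_k,\qquad z_k(\theta)=x_k+q_k(\theta).$$

Write $\psi=\lambda_k+(\psi-\lambda_k)$. The subgradient inequality and condition 1 give, for all $x\in P$,

$$f_\theta(x)\ge f_\theta(x_k)+\langle q_k(\theta),x-x_k\rangle-\alpha\Delta_k+\theta(\psi-\lambda_k)(x).\tag{2}$$

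[H2] **Smooth the loss.** For $z\in\mathbb R^m$, let

$$E_\theta(z)=\min_{x\in P}\Big\{f_\theta(x)+\tfrac12|x-z|^2\Big\},\qquad M=E_1-E_{1/2}.$$

Since $f_1\ge f_{1/2}$, we have $M\ge0$. The Moreau envelope of a closed proper convex function has a 1-Lipschitz gradient [Moreau, 1965]. Thus $\nabla M$ is 2-Lipschitz, and

$$0\le M(z')\le M(z)+\langle\nabla M(z),z'-z\rangle+|z'-z|^2.$$

Taking $z'=z-\nabla M(z)/2$ gives $|\nabla M(z)|\le2\sqrt{M(z)}$. Substituting this back gives $M(z')\le(\sqrt{M(z)}+|z'-z|)^2$. Hence $\sqrt M$ is 1-Lipschitz.

[H3] **Choose the centers.** Fix $k$ and $\theta$, and write $q=q_k(\theta)$. We have

$$\langle q,x-x_k\rangle+\tfrac12|x-z_k(\theta)|^2=\tfrac12|x-x_k|^2+\tfrac12|q|^2.$$

The last term of (2) is non-negative, so

$$E_\theta(z_k(\theta))\ge f_\theta(x_k)+\tfrac12|q|^2-\alpha\Delta_k.$$

For every $\theta'$, taking $x=x_k$ in the definition of the envelope gives

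$$E_{\theta'}(z_k(\theta))\le f_{\theta'}(x_k)+\tfrac12|q|^2.$$

Applying these with $\{\theta,\theta'\}=\{\frac12,1\}$ yields

$$M(z_k(1))\ge(\tfrac12-\alpha)\Delta_k,\qquad M(z_k(\tfrac12))\le(\tfrac12+\alpha)\Delta_k.$$

By continuity, there is a $\theta_k\in[\frac12,1]$ such that $z_k:=z_k(\theta_k)$ satisfies

$$|M(z_k)-\tfrac12\Delta_k|\le\alpha\Delta_k.\tag{3}$$

Write $q_k=q_k(\theta_k)$. We claim that, whenever $j\ne k$ and $\Delta_j\le\Delta_k$,

$$|z_k-z_j|\ge\beta\sqrt{\Delta_k}/20.\tag{4}$$

[H4] **Separate points with different losses.** Suppose $\Delta_j\le(1-\beta/4)\Delta_k$. By (3),

$$M(z_k)-M(z_j)\ge(\beta/8-2\alpha)\Delta_k\ge\beta\Delta_k/10,$$

while $\sqrt{M(z_k)}+\sqrt{M(z_j)}\le2\sqrt{\Delta_k}$. Dividing these inequalities and using [H2] gives (4).

[H5] **Separate points with similar losses.** Suppose $\Delta_j>(1-\beta/4)\Delta_k$. Add (2) for $(k,\theta_k)$ at $x=x_j$ to (2) for $(j,\theta_j)$ at $x=x_k$. By condition 2 and $\theta_j,\theta_k\in[\frac12,1]$,

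$$
\begin{aligned}
\langle q_k-q_j,x_k-x_j\rangle
&\ge(\theta_k-\theta_j)(\Delta_k-\Delta_j)-2\alpha\Delta_k+\tfrac12\beta\Delta_j\\
&\ge\big(-\tfrac18-\tfrac1{50}+\tfrac38\big)\beta\Delta_k\ \ge\ \beta\Delta_k/5.
\end{aligned}
$$

Since $|z_k-z_j|^2\ge4\langle q_k-q_j,x_k-x_j\rangle$ and $\beta\le1$, inequality (4) follows.

[H6] **Compare volumes.** By (4), the open balls with centers $z_k$ and radii $\beta\sqrt{\Delta_k}/40$ are disjoint. Since $|q_k|\le2$, they all lie within distance 4 of any fixed point of $P$. Therefore $\sum_k(\beta\sqrt{\Delta_k}/40)^m\le4^m$. ∎

## C Proofs for Section 4

By dividing distances by $s$ and function values by $Ls$, we assume $s=L=1$ throughout this appendix.

**Proof of Lemma 3.** Choose an axis-parallel cube $U$, of side $\rho>0$, whose concentric triple lies in the interior of $P$ and within distance $\eta/8$ of $x$. Let $\delta=\rho\eta/(16m)$.

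Draw $y$ uniformly from $U$. Play $y$ and $y\pm\delta e_i$ for all $i\le m$, and compute

$$v_i^+(y)=\frac{\psi(y+\delta e_i)-\psi(y)}\delta,\qquad v_i^-(y)=\frac{\psi(y)-\psi(y-\delta e_i)}\delta.$$

Repeat until $\sum_i(v_i^+-v_i^-)\le\eta/4$. Then return

$$\ell(x')=\psi(y)+\langle v^+,x'-y\rangle-\eta/4.$$

[H1] **Number of plays.** Convexity gives $v_i^+\ge v_i^-$. Also, $v_i^+(y)=v_i^-(y+\delta e_i)$ and $|v_i^-|\le1$. The integral of $v_i^+-v_i^-$ along a segment crossing $U$ in direction $e_i$ therefore telescopes to at most $2\delta$. Hence

$$\mathbf E\sum_i(v_i^+-v_i^-)\le2m\delta/\rho=\eta/8.$$

By Markov's inequality, each attempt succeeds with probability at least $1/2$. An attempt uses $2m+1$ plays.

[H2] **Validity.** Take any convex function with the observed values, and let $w$ be a subgradient at the accepted interior point $y$. Then $v_i^-\le w_i\le v_i^+$, so $|w-v^+|\le\eta/4$. As $P$ has diameter at most one, $\ell$ lies below this function on $P$.

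For $\psi$ itself, $|w|\le1$, so $|v^+|\le2$. Finally, $\psi(x)-\ell(x)\le3|x-y|+\eta/4\le\eta$. ∎

**Proof of Lemma 4.** Fix $x\in P$ and a subgradient $v$ of $\phi$ at $x$ with $|v|\le1$. For all $j$, we have $\ell_j(x)\le\psi(x)$ and $\phi(x_j)+\langle v,x-x_j\rangle\ge\phi(x)$. Thus (1) is at most $F(x)$ at $(x,v)$. By Lemma 3, this argument applies to every pair that agrees with the observations. ∎

**Proof of Theorem 1.** Adding $c$ to $\phi$ subtracts $c$ from $F$ and from each $b_k$, and does not change the plays. We may therefore assume $c=0$. Put $\Delta_k=F(x_k)\in[0,2]$ and $I=\{k:b_k\le0\}$. We split $I$ into three classes.

[H1] **Negligible iterations.** The first class consists of $k=1$ and all $k\in I$ with $\Delta_k<10^4\,2^{-k}$. Its contribution to $\sum\Delta_k^{m/2}$ is bounded by a geometric series.

For the remaining $k\in I$, let $\hat\psi_k=\max_{j<k}\ell_j$.

[H2] **The model of $\psi$ was inaccurate.** The second class consists of the remaining $k$ with $\psi(x_k)-\hat\psi_k(x_k)>\Delta_k/100$. Apply Lemma 5 to this class with $\lambda_k=\ell_k$ and $\beta=1/100$.

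Condition 1 holds because $(\psi-\ell_k)(x_k)\le2^{-k}\le10^{-4}\Delta_k$. Condition 2 holds because $(\psi-\ell_j)(x_k)>\Delta_k/100$ for $j<k$, and the other term is non-negative.

[H3] **The model of $\psi$ was accurate.** In the third class, $\psi(x_k)-\hat\psi_k(x_k)\le\Delta_k/100$. Define

$$\lambda_k(x)=\hat\psi_k(x_k)+\langle v_k,x-x_k\rangle.$$

By (1), $x_k$ minimizes $\hat\psi_k-\langle v_k,\cdot\rangle$ over $P$. Hence $\lambda_k\le\hat\psi_k\le\psi$, and condition 1 holds with $\beta=1$.

The inequality $b_k\le0$ says that $\hat\psi_k(x_k)\le\phi(x_j)+\langle v_k,x_k-x_j\rangle$ for all $j<k$. Equivalently, $\lambda_k(x_j)\le\phi(x_j)$, so $(\psi-\lambda_k)(x_j)\ge\Delta_j$. This gives condition 2, and Lemma 5 applies to the third class as well.

[H4] **Account for the probes.** We have bounded $\sum_{k\in I}\Delta_k^{m/2}$, on every run, by a constant depending only on $m$. Since $p\ge m/2$ and $\Delta_k\le2$, the same holds for $\sum_{k\in I}\Delta_k^p$.

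Every play in iteration $k$ has $F\le\Delta_k+2^{-k}$, because $F$ is 2-Lipschitz. The history before that iteration determines $x_k$ and $b_k$. Given this history, the iteration has at most $4m+3$ plays in expectation. The expectation in the theorem is therefore at most

$$(4m+3)\,\mathbf E\sum_{k\in I}(\Delta_k+2^{-k})^p\le C_m.\qquad∎$$

## D Fair regret analysis: upper bounds

**Proof of Theorem 2.**

[H1] **The algorithm is well defined.** We show by induction that each $K_j$ reached is a convex body with cleared boundary and non-zero degree. For $j=0$, this follows from the initial calls and Lemma 2.

The cut passes through the interior of $K_j$, so both parts are convex bodies. Their boundaries lie in $\partial K_j\cup P_j$, which is cleared once the call on $P_j$ stops. By Lemma 2, the observations determine both degrees. These sum to $\deg(H,K_j)\ne0$, so at least one is non-zero.

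[H2] **Bound each call.** Each cut halves the range of one coordinate and increases no other range. Thus $K_j$ has diameter at most $s_j$. It contains a zero of $D$, and $D$ is $2L$-Lipschitz, so $0\le D\le2Ls_j$ on $P_j$. By Lemma 2, the same bound with $j=0$ holds on the facets of $S$.

`Clear` executes only iterations with $b_k\le0$. Apply Theorem 1 with $c=0$ and $m=n-2$. Given the preceding history, a call with parameter $s_j$ contributes at most $C_m(Ls_j)^p$ in expectation, whether or not it stops. For $n=2$, its contribution is at most $2Ls_j$ directly.

[H3] **Sum over calls.** There are $n$ initial calls and at most one further call for each $j$. The result follows from $\sum_js_j^p<\infty$. ∎

**Proof of the upper bounds in Theorem 3.** For $n\le4$, we have $p=1$ and $g\le D$.

For $n\ge5$, we have $p=(n-2)/2$. Hölder's and Jensen's inequalities give

$$\mathbf E\sum_{t\le T}D(a^t)\le C_n^{1/p}\,T^{1-1/p}=C_n^{1/p}\,T^{(n-4)/(n-2)}.$$

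If $G>0$, then also $g\le D\,\mathbf 1\{D>G\}\le G^{1-p}D^p$. The regret is therefore at most $C_nG^{-(n-4)/2}$. ∎

## E Fair regret analysis: lower bound

We first show that any sufficiently small smooth perturbation can be realized by impact functions. Fix $0<\gamma\le1/(48n)$, and define

$$\sigma(a)=\frac1{4n}+\gamma\sum_{j=1}^n\Big(2a_j-\frac{a_j^2}2\Big).$$

**Lemma 6.** *Let $\xi_1,\dots,\xi_n$ be differentiable functions on $\mathcal A$ such that $|\xi_i|\le\gamma$, $|\nabla\xi_i|\le\gamma$, and $\nabla\xi_i$ is $\gamma$-Lipschitz. Then $0<\sigma-\xi_i<1/(3n)$, and*

$$h_i(a)=\min\{a_i,\ \sigma(a)-\xi_i(a)\}\tag{5}$$

*defines an instance. Without the Lipschitz condition on $\nabla\xi_i$, all requirements except concavity still hold.*

*Proof.* On $\mathcal A$ we have $\frac1{4n}\le\sigma\le\frac1{4n}+2\gamma$, which gives the stated range. The partial derivatives of $\sigma-\xi_i$ lie in $[0,3\gamma]$, so it is non-decreasing and 1-Lipschitz. It is concave because $\sigma$ has Hessian $-\gamma I$ and $\nabla\xi_i$ is $\gamma$-Lipschitz.

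Taking the minimum with $a_i$ preserves these properties. Finally, $h_i\ge0$, with equality when $a_i=0$, which gives Assumption 2. ∎

In (5), the marginal effect of any other group's share on $h_i$ is at most $3\gamma$. Since $\gamma$ may be arbitrarily small, the proof below also establishes the two strengthenings stated after Theorem 3.

Let $[N]=\{1,\dots,N\}$. A *discrete Brouwer function* is a map $f:[N]^d\to\{0,\pm e_1,\dots,\pm e_d\}$ such that

- $\nu+f(\nu)\in[N]^d$ for all $\nu$; and
- no two points at $\ell_\infty$-distance one have opposite non-zero values.

Every such function has a zero. We use the following result.

> **Theorem** (Chen and Teng [2007, Theorem 2.2]). For each $d\ge2$ there is a $\kappa>0$ such that, for all sufficiently large $N$, every randomized algorithm that finds a zero of each discrete Brouwer function on $[N]^d$ makes at least $\kappa N^{d-1}$ queries in expectation on some such function.

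**Proof of the lower bound in Theorem 3.** Recall that $d=n-1$. Let $f$ be a discrete Brouwer function on $[N]^d$.

[H1] **Extend $f$ to $\mathbb Z^d$.** For $\nu\notin[N]^d$, take the first $i$ with $\nu_i\notin[N]$. Set $f(\nu)=e_i$ if $\nu_i<1$, and $f(\nu)=-e_i$ if $\nu_i>N$. This creates no new zeros, and for all $\nu\in\mathbb Z^d$,

$$\nu_i\le1\implies f_i(\nu)\ge0,\qquad \nu_i\ge N\implies f_i(\nu)\le0.\tag{6}$$

An outside point with value $e_i$ has $\nu_i\le0$. By (6), none of its neighbors has value $-e_i$. The case of value $-e_i$ is symmetric, so neighbors still never have opposite non-zero values.

[H2] **Interpolate smoothly.** Let $\omega(r)=\cos^2(\pi r/2)$ for $|r|\le1$, and $\omega(r)=0$ otherwise. Put

$$W(x)=\prod_i\omega(x_i),\qquad \Phi(x)=\sum_{\nu\in\mathbb Z^d}W(x-\nu)f(\nu).$$

The weights $W(x-\nu)$ sum to one. They are positive only at the at most $2^d$ points with $\|x-\nu\|_\infty<1$, which we call the *corners* of $x$.

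Distinct corners are neighbors, so no cancellation occurs in the sum. Hence $\|\Phi(x)\|_1=1$ unless a corner of $x$ is a zero of $f$.

We have $|\Phi_i|\le1$. Since $\omega'$ is bounded and Lipschitz, there is a constant $B=B(n)\ge1$ that bounds both $|\nabla\Phi_i|$ and the Lipschitz constant of $\nabla\Phi_i$. We take $B$ large enough that the same bounds hold for $W$ on $\mathbb R^n$.

[H3] **Define the instance.** Let

$$x_i(a)=2nNa_i-N,\qquad \varepsilon=\frac{\gamma}{B(2nN)^2}.$$

Set $\xi_i(a)=\varepsilon\Phi_i(x_1(a),\dots,x_d(a))$ for $i\le d$, and $\xi_n=0$. These functions satisfy the hypotheses of Lemma 6, so (5) is an instance. By (6), for every $i\le n$,

$$a_i\le\tfrac1{2n}\implies\xi_i(a)\ge0,\qquad a_i\ge\tfrac1n\implies\xi_i(a)\le0.\tag{7}$$

[H4] **A nearly fair allocation reveals a zero.** Fix $a\in\mathcal Q$. Some $j$ has $a_j\ge1/n$, and for this group $h_j=\sigma-\xi_j\ge\sigma$. Also $h_n\le\sigma$. Thus $\sigma$ lies between the smallest and largest impacts, and $D\ge|h_i-\sigma|$ for all $i$.

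Next, $|h_i-\sigma|\ge|\xi_i|$. This is immediate if $h_i=\sigma-\xi_i$. Otherwise $h_i=a_i<\sigma-\xi_i<1/(3n)$, and (7) gives $\sigma-h_i>\xi_i\ge0$.

It follows that $D(a)\ge\varepsilon\|\Phi(x(a))\|_\infty$. By [H2], $D(a)\ge\varepsilon/d$ unless a corner of $x(a)$ is a zero of $f$.

[H5] **Simulate the agent.** Let

$$N=\Big\lfloor\min\big\{T^{1/(n-2)},\,c_0G^{-1/2}\big\}\Big\rfloor,\qquad c_0=\sqrt{\gamma/(8dBn^2)}.$$

Then $G\le\varepsilon/(2d)$. For large $T$ and small $G$, $N$ is large enough for the theorem of Chen and Teng, and

$$\tau:=\min\big\{T,\lfloor\kappa N^{d-1}/2^{d+2}\rfloor\big\}=\Omega(N^{n-2}).$$

Each round of an agent can be simulated by querying $f$ at the corners of $x(a^t)$. Suppose that, for every $f$, the first $\tau$ rounds reveal a zero with probability at least $1/2$. Independent restarts would then find a zero with at most $2^{d+1}\tau<\kappa N^{d-1}$ expected queries, a contradiction.

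For some $f$, therefore, no zero is revealed in the first $\tau$ rounds with probability at least $1/2$. By [H4], the expected fairness regret on the corresponding instance is at least

$$\frac\tau2\cdot\frac{\varepsilon}{2d}=\Omega(N^{n-4}).$$

Substituting the value of $N$ completes the proof. ∎

## F Proofs of Theorems 4 and 5

**Proof of Theorem 4.**

[C1] **Upper bound.** Without concavity, Lemma 2 still holds with the same proof, and $D$ is still $2L$-Lipschitz on $S$. Replace `Clear` by the following rule. Play any point of $P$ outside the open balls of radius $D(x_j)/(2L)$ around the earlier plays $x_j$ of this call. Stop when no such point exists, at which time $P$ is cleared.

For $j<k$, we have $D(x_j)\le2L|x_j-x_k|$. Lipschitz continuity then gives $D(x_k)\le4L|x_j-x_k|$. The open balls of radius $D(x_k)/(8L)$ around the plays are therefore disjoint.

As in Appendix D, $D\le2Ls$ on a slice with parameter $s$. These balls thus lie in a ball of radius $2s$, and for $m=n-2\ge1$,

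$$\sum_kD(x_k)^m\le(16Ls)^m.$$

The case $n=2$ is unchanged. Summing over calls bounds $\sum_tD(a^t)^{\max\{1,n-2\}}$ by a constant, and Hölder's inequality gives the stated rates.

[C2] **Lower bound.** Repeat the proof in Appendix E with $G=0$ and $\varepsilon=\gamma/(2nNB)$. The last sentence of Lemma 6 applies. The regret is $\Omega(\tau\varepsilon)=\Omega(N^{n-3})$, where $N=\lfloor T^{1/(n-2)}\rfloor$. ∎

**Proof of Theorem 5.**

[C1] **Upper bound.** With $\phi$ and $\psi$ from Lemma 1,

$$-J=\big(\mu\max\{\phi,\psi-G\}-u\big)-\mu\phi.$$

Both components are convex, $(\mu+1)n$-Lipschitz, and observed at every play. Run Algorithm 1 on $P=\mathcal A\subset\mathbb R^n$, with $s=\sqrt2$ and $L=(\mu+1)n$, without stopping.

Apply Theorem 1 with $c=-J^\star$. By Lemma 4, $b_k\le c$ in every iteration, so

$$\mathbf E\sum_{t=1}^\infty\big(J^\star-J(a^t)\big)^{n/2}=O(1).$$

Hölder's and Jensen's inequalities give the bound.

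[C2] **Lower bound.** Let $N$ be the smallest positive even integer with $(N/2)^n\ge2T$. Define $\varepsilon$ and $x_i(a)$ as in Appendix E, now for all $i\le n$. For each $\nu\in\{1,3,\dots,N-1\}^n$, use the instance (5) with

$$\xi_1(a)=\varepsilon\big(1-W(x(a)-\nu)\big),\qquad \xi_2=\dots=\xi_n=0.$$

Set $r_2(a)=\min\{a_2,1/(2n)\}$, and let all other rewards be zero.

The open cubes $U_\nu=\{a:\|x(a)-\nu\|_\infty<1\}$ are disjoint and lie in $(\frac1{2n},\frac1n)^n$. At the center of $U_\nu$, all impacts equal $\sigma$ and $u=1/(2n)$. Hence $J^\star=u^\star=\max_{\mathcal A}u=1/(2n)$.

Now take $a\notin U_\nu$. If $a_2\ge1/(3n)$, then $h_2=\sigma$ and $h_1\le\sigma-\varepsilon$, so $g(a)\ge\varepsilon$. Otherwise $u(a)<1/(3n)$. In either case,

$$J^\star-J(a)\ge\min\{\mu\varepsilon,1/(6n)\}.\tag{8}$$

In particular, every welfare-maximizing fair allocation lies in $U_\nu$, and so has $\sum_ia_i<1$.

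Run any agent on the reference instance with $\xi_1\equiv\varepsilon$. In $T$ rounds it visits at most $T$ of the at least $2T$ cubes. Some $U_\nu$ is therefore avoided with probability at least $1/2$.

The instance indexed by $\nu$ agrees with the reference instance outside $U_\nu$, so the agent avoids $U_\nu$ with the same probability on that instance. By (8), its expected regret is at least

$$\frac T2\min\Big\{\mu\varepsilon,\frac1{6n}\Big\}=\Omega\big(T^{1-2/n}\big).\qquad∎$$
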